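# Tight Limits on Efficient Tolling for Multitype Mixed Autonomous Traffic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When vehicle types differ in how they congest roads, the social cost is nonconvex and marginal cost tolls fail. The known optimal tolls take a globally optimal routing as input. We determine what a planner can guarantee when the tolls must be computed efficiently. Let latencies have degree $\sigma$, and let the congestion effects of two types on a road differ by a factor of at most $k$. On parallel roads, the best ratio to the optimum attainable in polynomial time is $k^{\min\{2\sigma/(\sigma+4),\,\sigma/(\sigma+1)\}}$ up to logarithmic factors. This is $k^{2/5}$ for affine latencies, and it is attained by fixed tolls with a unique equilibrium. On general networks we find the threshold exactly. For affine latencies it is $(1+\sqrt k)^2/(4\sqrt k)$. For every degree it is attained by an explicit flow-dependent toll that uses no knowledge of the topology or the demand. Improving on either guarantee is NP-hard, even for a planner who can dictate every route.

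## I. INTRODUCTION

Vehicles with different levels of automation occupy different amounts of road, and the difference varies from road to road. Lazar and Pedarsani [1] studied tolling for any number of such vehicle types on parallel roads with affine latencies. They proved that some optimal routing shares roads in an acyclic pattern, and that fixed tolls can make this routing the only equilibrium. They also showed that marginal cost tolls can leave inefficient equilibria.

To apply their tolls, or the related tolls of [2], [3], a planner must first solve a nonconvex routing problem to global optimality. We show that this step is intractable, and we determine how much efficiency can be secured without it. The answer is given by

$$e_\sigma=\min\Big\{\frac{2\sigma}{\sigma+4},\frac{\sigma}{\sigma+1}\Big\},\qquad 
\gamma(k,\sigma)=\frac{\sigma^\sigma}{(\sigma+1)^{\sigma+1}}\cdot\frac{(k-1)^{\sigma+1}}{(K-1)^\sigma(k-K)},$$

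where $K=k^{\sigma/(\sigma+1)}$. For large $k$, $\gamma$ has order $K$. The contributions are these.

1. On parallel roads, we compute fixed tolls whose unique equilibrium is within $O(k^{e_\sigma})$ of optimal. We prove that the exponent cannot be lowered.
2. On general networks, we give a closed-form replacement for the marginal cost toll under which every equilibrium is within $\gamma(k,\sigma)$ of optimal. We prove that any smaller factor is NP-hard to achieve, even with two vehicle types.
3. We extend both lower bounds from routing algorithms to efficiently computable tolls, and we show unconditionally that no local toll rule beats $\gamma$.

Thus the parallel structure improves the exponent exactly when $\sigma<2$.

**Previous Work.** Marginal cost tolls are optimal when the social cost is convex [4], [5]. Given an optimal routing, optimal fixed tolls are known for general affine networks [2], and for polynomial latencies with two types whose asymmetry is the same on all roads [3]. The inefficiency of flow-dependent marginal cost tolls is studied in [1], [2]. Without tolls, the price of anarchy has order $k^\sigma$ [6]. We know of no published approximation threshold for this model.

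The closest result is that of Paccagnan and Gairing [7], who show that taxes attain the NP-hardness threshold in *atomic* congestion games. Their hardness comes from indivisible players. Here flow is divisible, and hardness comes from deciding which types should share a road.

Several tools are borrowed. Convexifying a separable cost is classical [8]. Lemma 1 combines the tolls of [1] with a vertex argument in the style of [9]. The parallel reduction applies a conflict graph, as in [10], to Chan's theorem [11]. The network reduction uses partition systems [12] and random Cayley graphs [13]; the need to exclude unintended paths is familiar from [14]. The passage from algorithms to equilibria follows Roughgarden [15].

## II. MODEL

A network is a directed graph with roads $i\in[n]$, used by vehicle types $j\in[m]$. Each origin-destination pair has an inelastic, nonatomic demand of each type. A *routing* $f$ splits these demands over paths, and $f_i=(f_i^1,\dots,f_i^m)$ is the resulting flow on road $i$. In a *parallel* network there is one pair, every road is a path, and type $j$ has demand $\bar f^j>0$.

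Write $|v|=\sum_jv^j$. Latencies have the Bureau of Public Roads form used in [1], and the social cost is the total latency:

$$\ell_i(v)=t_i+(a_i\cdot v)^\sigma,\qquad J_i(v)=|v|\,\ell_i(v),\qquad J(f)=\sum_iJ_i(f_i).$$

Let $J^*$ be the minimum of $J$ over all routings.

**Assumption 1.** For all $i,j,j'$ we have $t_i\ge0$ and $0<a_i^j\le k\,a_i^{j'}$, where $k>1$.

Type $j$ pays a toll $\tau_i^j$ on road $i$. A toll is *fixed* if it does not depend on the flow. Tolls are not counted in $J$.

**Definition 1.** A routing is an *equilibrium* if every user takes a path minimizing the sum of $\ell_i+\tau_i^j$ for its type $j$.

**Definition 2** ([1]). For a routing $f$ on parallel roads, $G(f)$ is the bipartite graph joining road $i$ to type $j$ whenever $f_i^j>0$.

Throughout, $\sigma\ge1$ is a fixed rational number and $p=\sigma+1$. Constants in $O(\cdot)$ depend only on $\sigma$. Inputs are rational, irrational quantities are evaluated to polynomial precision, and tolls are output as formulas.

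## III. TOLLING

We first give tolls for general networks. We then give fixed tolls for parallel roads, which have a better exponent when $\sigma<2$.

**Theorem 1.** *Let $b_i^j=(a_i^j)^{\sigma/p}$ and $\lambda=\max\{1,K/p\}$. In any network, levy*

$$\tau_i^j(f_i)=\lambda\big(t_i+p\,b_i^j\,(b_i\cdot f_i)^\sigma\big)-\ell_i(f_i).\tag{1}$$

*These tolls are nonnegative, an equilibrium exists, and every equilibrium $f$ satisfies $J(f)\le\gamma(k,\sigma)J^*$.*

*Proof.* Let $\Phi_i(v)=t_i|v|+(b_i\cdot v)^p$. The tolled cost of type $j$ on road $i$ is $\lambda\,\partial\Phi_i/\partial v^j$. Hence the equilibria are exactly the minimizers of the convex function $\Phi(f)=\sum_i\Phi_i(f_i)$. It suffices to show $\Phi_i\le J_i\le\gamma\Phi_i$.

The terms $t_i|v|$ agree, so we compare the congestion terms. By homogeneity, assume $|v|=1$ and $\min_ja_i^j=1$. Write $a_i\cdot v=1+(k-1)\theta$ with $\theta\in[0,1]$. Concavity of $a\mapsto a^{\sigma/p}$ on $[1,k]$ gives

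$$1+(K-1)\theta\ \le\ b_i\cdot v\ \le\ (a_i\cdot v)^{\sigma/p}.$$

The right inequality gives $\Phi_i\le J_i$. The left one bounds $J_i/\Phi_i$ by

$$\max_{\theta\in[0,1]}\frac{(1+(k-1)\theta)^\sigma}{(1+(K-1)\theta)^{p}}.\tag{2}$$

This ratio equals $1$ at both endpoints and exceeds $1$ between them. At its critical point, the base of the numerator is $\sigma(k-K)/(K-1)$ and the base of the denominator is $p(k-K)/(k-1)$. So (2) equals $\gamma$.

Finally,

$$(a_i\cdot v)^\sigma\le\big(\max_{j'}b_i^{j'}\big)(b_i\cdot v)^\sigma\le K\,b_i^j(b_i\cdot v)^\sigma$$

for every $j$, so the tolls are nonnegative. ∎

Multiplying the last inequality by $v^j$ and summing also gives $J\le K\Phi$. If all types have the same coefficients and we take $k=1$, then (1) is the marginal cost toll. Minimizing $\Phi$ gives a polynomial-time $(\gamma+\varepsilon)$-approximation to $J^*$.

**Theorem 2.** *On parallel roads, a deterministic polynomial-time algorithm finds nonnegative fixed tolls whose equilibrium is unique and has cost $O(k^{e_\sigma})J^*$.*

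The proof has two parts. The first turns any routing into tolls, and the second finds a good routing.

**Lemma 1.** *Given a routing $f$ on parallel roads, one can find in polynomial time a routing $g$ with $J(g)\le pJ(f)$, and nonnegative fixed tolls whose only equilibrium is $g$.*

*Proof.* For each road used by $f$, define the linear function

$$w_i(v)=\frac{|v|}{|f_i|}+\sigma\,\frac{a_i\cdot v}{a_i\cdot f_i}.$$

Consider the polytope of routings $g$ with $G(g)\subseteq G(f)$ and $w_i(g_i)\le p$ on these roads. It contains $f$. Let $g$ be a vertex minimizing $\sum_iw_i(g_i)$. Then $|g_i|\le p|f_i|$, and the weighted AM–GM inequality gives $|g_i|(a_i\cdot g_i)^\sigma\le|f_i|(a_i\cdot f_i)^\sigma$. Hence $J(g)\le pJ(f)$.

Suppose $G(g)$ has a cycle with $r$ roads and $r$ types. Shifting each type between its two roads on the cycle gives an $r$-dimensional space of perturbations. Some nonzero perturbation preserves $w_i$ on $r-1$ of these roads. If it changes the last $w_i$, one of its two directions contradicts minimality. Otherwise both directions are feasible and $g$ is not a vertex. So $G(g)$ is a forest.

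Let $\bar\ell$ bound every latency under every routing. Charge $\bar\ell-\ell_i(g_i)$ if $g_i^j>0$, and $2\bar\ell+1$ otherwise. Then $g$ is an equilibrium, and every equilibrium $g'$ has $G(g')\subseteq G(g)$. Under $g'$, each type joined to road $i$ in $G(g)$ sees the cost $\bar\ell+\Delta_i$ there, where $\Delta_i=\ell_i(g_i')-\ell_i(g_i)$.

Suppose $g'\ne g$. Orient an edge from $j$ to $i$ if its flow has increased, and from $i$ to $j$ if it has decreased. By flow conservation, a maximal directed path begins and ends at roads, say

$$i_0\to j_1\to i_1\to\dots\to j_r\to i_r.$$

Road $i_0$ only loses flow and road $i_r$ only gains flow, so $\Delta_{i_0}<0<\Delta_{i_r}$. But each type $j_l$ uses road $i_l$ in $g'$, so $\Delta_{i_l}\le\Delta_{i_{l-1}}$ for all $l$. This is a contradiction. ∎

The routing algorithm clears a small set of roads and sends the most congesting traffic there. If each road is cleared with probability about $s$, only about an $s^2$ fraction of the other traffic is left without an alternative. Balancing these effects produces the exponent.

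**Lemma 2.** *For $\sigma<2$, a routing on parallel roads of cost $O(k^{2\sigma/(\sigma+4)})J^*$ can be found in deterministic polynomial time.*

*Proof.* Set $R=k^{2\sigma/(\sigma+4)}$, $\kappa=R^{p/\sigma}$ and $s=R^{-1/2}$. Then

$$\kappa<k,\qquad k^\sigma=R^{2+\sigma/2},\qquad sk/\kappa=R^{1/\sigma-1}\le1.\tag{3}$$

Let $\mu_i=1/\min_ja_i^j$ and $z_i(v)=\mu_i\,a_i\cdot v$. Thus $|v|\le z_i(v)\le k|v|$ and $J_i(v)=t_i|v|+\mu_i^{-\sigma}|v|z_i(v)^\sigma$. Define the convex functions

$$Q_i(v)=\frac{|v|^p+z_i(v)^p/\kappa}{\mu_i^\sigma},\qquad H_i(v,y)=\frac{\kappa^\sigma|v|^p+z_i(v)^p/k}{(\mu_iy)^\sigma},$$

with $H_i(0,0)=0$. Since $ab^\sigma\le a^p+b^p$ for $a,b\ge0$,

$$J_i(v)\le t_i|v|+R\,Q_i(v).\tag{4}$$

*Step 1: a relaxation.* Fix an optimal routing $f^*$, and call road $i$ *heavy* if $z_i(f_i^*)>\kappa|f_i^*|$. Guess a power of two $B\in[4J^*,8J^*]$. Road $i$ can carry

$$A_i=\min\big\{RB/t_i,\ (RB\mu_i^\sigma/k^\sigma)^{1/p}\big\}$$

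units of arbitrary traffic at cost at most $2RB$. Guess the heavy road $i_0$ with the largest $A_i$, or guess that no road is heavy. There are polynomially many guesses. We try all of them and keep the cheapest output, so we may assume that the guesses are correct.

Minimize

$$\sum_i\big(t_i|g_i+h_i|+Q_i(g_i)+H_i(h_i,y_i)\big)\tag{5}$$

subject to the following constraints:

- $g+h$ is a routing and $y\in[0,1]^n$;
- $0\le g_i^j\le(1-y_i)\bar f^j$ and $0\le h_i^j\le y_i\bar f^j$;
- $y_{i_0}=1$, and $y_i=0$ whenever $A_i>A_{i_0}$. If no road is heavy, then $y=0$.

One feasible point has $y_i=1$, $h_i=f_i^*$ on heavy roads and $y_i=0$, $g_i=f_i^*$ elsewhere. At this point, each of the two terms of $Q_i$ or $H_i$ is at most the congestion cost of road $i$ under $f^*$. So the minimum is at most $2J^*$. Solving this convex program within a factor of two gives $(g,h,y)$ of value at most $B$.

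Let $I=\{i:y_i^\sigma>\kappa/k\}$. Put $u_i=g_i$ for $i\in I$ and $u_i=g_i+h_i$ otherwise. Outside $I$ we have $Q_i(h_i)\le H_i(h_i,y_i)$, so

$$\sum_it_i|u_i|\le B,\qquad\sum_iQ_i(u_i)\le2^\sigma B\le4B.\tag{6}$$

By (4), $u$ costs $O(RB)$. It remains to place $r^j=\sum_{i\in I}h_i^j$ units of each type $j$. Let $X=\sum_jr^j$. If $X=0$, we are done. If $X\le16A_{i_0}$, put this traffic on $i_0$, where $u_{i_0}=0$, at cost $O(RB)$. So assume $X>16A_{i_0}$. Then $A_i<X/16$ for all $i\in I$.

*Step 2: clearing roads.* Let $I'=\{i\in I:t_i\le2B/X\}$. By (5), $\sum_{i\in I'}|h_i|\ge X/2$. Hölder's inequality gives

$$\frac X2\le\Big(\frac B{\kappa^\sigma}\Big)^{1/p}\Big(\sum_{i\in I'}\mu_iy_i\Big)^{\sigma/p}.$$

Hence $M':=\sum_{i\in I'}\mu_iy_i\ge M$, where $M$ is defined by $M^\sigma=(RX/2)^p/B$. By (3),

$$k^\sigma X^p=2^pRB\,(sM)^\sigma.\tag{7}$$

For $i\in I'$ we have $RB/t_i\ge X/2>A_i$, so $A_i$ equals the second term in its definition. Then $A_i<X/16$ and (7) give $\mu_i<8^{-p/\sigma}sM<sM/16$.

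*Clear* each road $i\in I'$ independently with probability $\pi_i=sy_iM/M'\le sy_i$. Let $Z_i$ indicate this event, with $Z_i=\pi_i=0$ outside $I'$. The cleared capacity $C=\sum_i\mu_iZ_i$ has mean $sM$ and variance at most $(sM)^2/16$. We call the set of cleared roads the *pool*.

*Step 3: rerouting.* For each type $j$, let $i(j)\in I'$ maximize $u_i^j$. Set $\xi_j=1/y_{i(j)}$ if $i(j)$ is cleared, and $\xi_j=1$ otherwise. By (3),

$$\mathbb E\,\xi_j\le\mathbb E\,\xi_j^p\le1+s\,y_{i(j)}^{-\sigma}\le2.\tag{8}$$

Type $j$ loses $L_j=\sum_iZ_iu_i^j$ units. Call it *stuck* if $\bar f^j-L_j<\bar f^j/(4\xi_j)$. A stuck type goes entirely to the pool. For every other type, multiply $r^j$ and its flows $u_i^j$ on uncleared roads by $\bar f^j/(\bar f^j-L_j)\le4\xi_j$, and send the scaled $r^j$ to the pool. Divide the pool traffic among the cleared roads in proportion to $\mu_i$. The result is a routing.

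We bound the stuck traffic by nonnegative quadratic polynomials $S_j$ in $Z$ such that

$$S_j\ge\bar f^j\ \text{ if $j$ is stuck},\qquad\mathbb E\,S_j\le6s\sum_i\pi_iu_i^j.\tag{9}$$

First suppose $u_{i(j)}^j>\bar f^j/2$. Let $d=\bar f^j-u^j_{i(j)}$, so that $d\ge y_{i(j)}\bar f^j$. If $j$ is stuck, then $i(j)$ is cleared and more than $3d/4$ is lost on other roads. Take

$$S_j=\frac{4\bar f^j}{3d}\,Z_{i(j)}\sum_{i\ne i(j)}Z_iu_i^j.$$

Its mean is at most $\frac43s\,\pi_{i(j)}\bar f^j$, which gives (9).

Otherwise $u_i^j\le\bar f^j/2$ throughout $I'$. Take

$$S_j=\frac{16}{3\bar f^j}\sum_{i\ne i'}Z_iZ_{i'}u_i^ju_{i'}^j,$$

where the sum is over ordered pairs. If $j$ is stuck, then $L_j>3\bar f^j/4$, and the sum is at least $L_j(L_j-\bar f^j/2)\ge3(\bar f^j)^2/16$. The mean of the sum is at most $(\sum_i\pi_iu_i^j)^2\le s\bar f^j\sum_i\pi_iu_i^j$. Again (9) holds.

*Step 4: the cost.* On $I'$ we have $u_i=g_i$. Hölder's inequality, together with $\pi_i\le s$ and $\sum_i\mu_i\pi_i=sM$, gives

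$$\sum_i\pi_i|u_i|\le\Big(\sum_i\mu_i\pi_i^{p/\sigma}\Big)^{\sigma/p}B^{1/p}\le sM^{\sigma/p}B^{1/p}=\frac{sRX}2.$$

The pool traffic is at most $Y=\sum_j(4\xi_jr^j+S_j)$. By (8) and (9), $\mathbb E\,Y\le8X+3s^2RX=11X$.

On uncleared roads, the flows are at most $4\xi_ju_i^j$. Apply (4), and bound both terms of $Q_i$ by Jensen's inequality in the form

$$\Big(\sum_j\xi_jc_j\Big)^p\le\Big(\sum_jc_j\Big)^\sigma\sum_j\xi_j^pc_j\qquad(c_j\ge0).$$

This bounds the cost of these roads by a nonnegative affine function $T$ of $Z$. By (6) and (8), $\mathbb E\,T\le T_0:=8B+8\cdot4^pRB$.

The quadratic polynomial

$$\frac T{4T_0}+\frac Y{44X}+\frac{4(C-sM)^2}{(sM)^2}$$

has mean at most $3/4$. The method of conditional expectations finds a value of $Z$ at which it is below $1$. Then $T\le4T_0$, $Y\le44X$ and $C\ge sM/2$. By (7), the pool costs at most

$$44X\cdot\frac{2B}X+\frac{k^\sigma(44X)^p}{(sM/2)^\sigma}=O(RB).$$

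The total cost is $O(RB)=O(R)J^*$. ∎

*Proof of Theorem 2.* If $\sigma<2$, take the routing of Lemma 2. If $\sigma\ge2$, minimize $\Phi$ within a factor of two, which gives cost at most $2KJ^*=2k^{e_\sigma}J^*$. In both cases apply Lemma 1. ∎

## IV. NECESSITY OF THE LOSSES

We now show that neither guarantee can be improved. We first consider a planner who chooses the routing directly, and return to tolls at the end of the section.

**Parallel roads.** We use Chan's theorem [11] for the Hadamard code, in the following form. Let $D\ge4$ be a power of two and $L=D-1$. The Hadamard code is a subspace of $\mathbb F_2^L$ with $D$ words, and each of its coordinates is balanced. An instance is a list of constraints, each requiring $L$ distinct Boolean variables to form a word in a given coset of the code. For every $\varepsilon>0$, it is NP-hard to distinguish the following cases:

- YES: some assignment satisfies a fraction at least $1-\varepsilon$ of the constraints.
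- NO: every assignment satisfies a fraction at most $D2^{-L}+\varepsilon$.

**Theorem 3.** *There is $c_\sigma>0$ such that, for every sufficiently large fixed $k$, it is NP-hard to approximate $J^*$ on parallel roads within a factor of $c_\sigma k^{e_\sigma}/(\log k)^{\sigma+2}$.*

*Proof.* Let $R=k^{e_\sigma}$ and $\kappa=R^{p/\sigma}\le k$. Take the least $D$ with $4\cdot2^{-0.18L}\le R^{-1/2}$, so that $D=O(\log k)$. Take $\varepsilon\le\min\{2^{-L},(D+2)^{-p}k^{-\sigma}\}$.

*Construction.* Create a road for each constraint and each of its $D$ satisfying local assignments. All free-flow latencies are zero.

Choosing a uniform road and a uniform position in its constraint gives a variable $v$ and a value $b$. Since the coordinates are balanced, $b$ is uniform given $v$. Let $\mathcal D_{v,b}$ be the conditional distribution of the road given $(v,b)$. Draw a *conflict pair* $(i,i')$ by drawing $(v,b)$ and then, independently, $i\sim\mathcal D_{v,b}$ and $i'\sim\mathcal D_{v,1-b}$. Each of $i$ and $i'$ is uniform on the $n$ roads.

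There are two families of vehicle types.

- Each conflict pair gives a *light* type with demand $n\Pr(i,i')$ and coefficient $1$ on its own two roads.
- Each constraint gives a *medium* type with demand $D/R$ and coefficient $\kappa$ on its own $D$ roads.

All other coefficients equal $k$. Rounding $\kappa$ and $D/R$ to rationals changes $J^*$ by at most a constant factor, so we ignore it.

*YES case.* Fix a good assignment. For each satisfied constraint, reserve the road that agrees with the assignment for the corresponding medium type. This road costs $(D/R)(\kappa D/R)^\sigma=D^p$. No conflict pair consists of two reserved roads, so each light type can use an unreserved road of its own. Each road then receives at most $2$ units of light traffic.

Put each remaining medium type on any road of its own. This affects at most $\varepsilon n$ roads, each costing at most $(D+2)^pk^\sigma$. Therefore

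$$J^*\le n(D^\sigma+2^p+1)=O(n\log^\sigma k).\tag{10}$$

*NO case.* We first claim that every set $S$ of roads with density $\alpha\ge R^{-1/2}$ satisfies

$$\Pr(i,i'\in S)\ge\alpha^2/16.\tag{11}$$

Let $S_{v,b}=\mathcal D_{v,b}(S)$, and let the assignment $A$ give each $v$ a value maximizing $S_{v,b}$. Call a road *close* if it differs from $A$ in fewer than $L/4$ positions. Let $\beta$ be the density of close roads.

Flip each value of $A$ independently with probability $1/4$. The result agrees with a given close road with probability at least $(1/4)^{L/4}(3/4)^{3L/4}\ge2^{-0.82L}$. Considering the expected fraction of satisfied constraints gives $D\beta2^{-0.82L}\le2D2^{-L}$. Thus $\beta\le\alpha/2$, and

$$\tfrac12\,\mathbb E_v\min_bS_{v,b}=\Pr\big(i\in S,\ b\ne A(v)\big)\ge\alpha/8.$$

Since $\Pr(i,i'\in S)=\mathbb E_v\,S_{v,0}S_{v,1}\ge(\mathbb E_v\min_bS_{v,b})^2$, the claim follows.

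Now suppose that some routing costs at most $\eta Rn$, where $\eta=c/\log^2k$ and $c$ is small in terms of $\sigma$. Call flow *stray* if it is on a road that is not its own. Write the total stray flow as $yn/R$. Let $z_i=a_i\cdot f_i$, and let $F(\theta)$ be the fraction of roads with $z_i\ge\theta$.

If both roads of a light type have $z_i\ge\theta$, then each unit of that type either is stray or has latency at least $\theta^\sigma$. So (11) gives

$$F(\theta)\le(1+4\sqrt y)R^{-1/2}+4\sqrt{\eta R}\;\theta^{-\sigma/2}.\tag{12}$$

We use this to show that little flow is stray. By the definition of $e_\sigma$,

$$W:=k/R=\max\{R^{1/\sigma},R^{2/\sigma-1/2}\}.$$

Stray flow has coefficient $k$, so $yW\le\frac1n\sum_iz_i=\int_0^\infty F$. Split this integral at $\theta_0=R^{1/\sigma}/32$ and $\theta_1=R^{2/\sigma}/32$.

- The part below $\theta_0$ is at most $W/32$.
- On $[\theta_0,\theta_1]$ we have $\sqrt R\,\theta^{1-\sigma/2}=O(W)$, since this holds at both endpoints. By (12), this part is at most $(1+4\sqrt y)W/32+O(\sqrt\eta\,W\log k)$.
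- Since $z_i\le k|f_i|$, we have $\frac1n\sum_iz_i^p\le k\eta R$. The part above $\theta_1$ is therefore at most $k\eta R/\theta_1^\sigma=32^\sigma\eta W$.

For small $c$, these bounds give $y\le(1+\sqrt y)/8$, and hence $y\le1/4$.

The medium types have total demand $n/R$, so at least $3n/(4R)$ units of them are on their own roads. Each road holds at most $D/R$ such units. Thus a fraction at least $1/(2D)$ of the roads hold at least $1/(4R)$ such units. These roads have $z_i\ge\kappa/(4R)=R^{1/\sigma}/4$. Now (12) gives

$$\frac1{2D}\le3R^{-1/2}+2^{\sigma+2}\sqrt\eta,$$

which is false for small $c$ and large $k$. So $J^*>cRn/\log^2k$. Comparison with (10) proves the theorem. ∎

**Local tolls.** Consider two types and the latency $\ell(v)=(v^1+kv^2)^\sigma$, with road cost $J_0(v)=|v|\ell(v)$. The vectors $(1,0)$ and $(0,1/K)$ each cost $1$. Their convex combinations satisfy $v^1+Kv^2=1$, so by (2) the most expensive combination costs $\gamma$. For every $\varepsilon>0$ there are therefore rational vectors $\nu_1,\dots,\nu_q\ge0$, with mean $\bar\nu$, such that

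$$J_0(\nu_c)\le1\ \text{ for all }c,\qquad J_0(\bar\nu)\ge\gamma-\varepsilon.\tag{13}$$

Call a toll rule *local* if, for given $k$ and $\sigma$, the tolls on a road depend only on its latency function and its flow. The rule (1) is local. Take $q$ parallel copies of $\ell$ with total demand $q\bar\nu$. Then $J^*\le q$, while by symmetry the even split is an equilibrium under every local rule. Hence *no local rule guarantees a factor below $\gamma$*.

**General networks.** A planner who sees the whole network can break this symmetry. We show that this does not help in the worst case.

We use the hardness of Label Cover [12], [16]. An instance is a biregular bipartite graph on $U\cup V$, with degrees $d_U,d_V$, label sets $\mathcal A,\mathcal B$, and a map $\pi_{uv}:\mathcal A\to\mathcal B$ for each edge. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. For every $\delta>0$, it is NP-hard to distinguish fully satisfiable instances (YES) from those in which at most a fraction $\delta$ of the edges can be satisfied (NO). The degrees and label sets have sizes bounded in terms of $\delta$.

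**Lemma 3.** *For all $C,H\ge1$ there are a group $\Gamma=\mathbb F_2^r$ and sets $S_{h,\chi}\subseteq\Gamma$, for $h\in[H]$ and $\chi\in[C]$, with two properties.*

*(a) For every mean-zero function $\psi$ on $\Gamma$, the function $g\mapsto\mathbb E_{s\in S_{h,\chi}}\psi(g+s)$ has $L^2$ norm at most $\|\psi\|/H$.*

*(b) A sum $s_1+\dots+s_H$ with $s_h\in S_{h,\chi_h}$ determines every $s_h$ and every $\chi_h$.*

*Proof.* Form each set from $d=2H^2r$ independent uniform elements. Property (a) holds if every nontrivial character has average at most $1/H$ in absolute value on every set. By Hoeffding's inequality, this fails with probability at most $2CH(2/e)^r$. Two different selections of one element per level have the same sum with probability $2^{-r}$. So (b), which also makes the elements of each set distinct, fails with probability at most $(Cd)^{2H}2^{-r}$. Both bounds tend to zero as $r$ grows. ∎

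**Theorem 4.** *For every fixed rational $k>1$, it is NP-hard to approximate $J^*$ within any constant factor below $\gamma(k,\sigma)$. This holds for acyclic networks with two vehicle types and $a_i^2=k\,a_i^1$ on every road.*

*Proof.* Fix $\varepsilon$ and the vectors in (13). We will choose $\delta$ small and then $H$ large.

*Construction.* A *resource* is a pair $\rho=(v,y)$ with $v\in V$ and $y\in[q]^{\mathcal B}$. For $u\in U$, $c\in[q]$ and $\alpha\in\mathcal A$, let

$$\mathcal R(u,c,\alpha)=\{(v,y):v\sim u,\ y_{\pi_{uv}(\alpha)}=c\}.$$

Call two resources *adjacent* if their vertices have a common neighbor in $U$. Color the resources so that distinct resources adjacent to a common resource get different colors $\chi(\rho)$. A greedy coloring uses a constant number $C$ of colors. Apply Lemma 3, whose output has constant size.

The *main roads* are the triples $(h,\rho,g)$ with $h\in[H]$ and $g\in\Gamma$. Each has latency $\ell$; let $N$ be their number. A *connector* leads from $(h-1,\rho,g)$ to $(h,\rho',g+s)$ whenever $\rho'$ is adjacent to $\rho$ and $s\in S_{h,\chi(\rho')}$.

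For each $(u,c)$, consider the following random experiment, with outcome $\omega$. Draw $g_0\in\Gamma$ uniformly. Independently for all $\alpha$ and $h$, draw $\rho_{\alpha,h}\in\mathcal R(u,c,\alpha)$ and then $s_{\alpha,h}\in S_{h,\chi(\rho_{\alpha,h})}$, both uniformly. Put $g_{\alpha,h}=g_0+s_{\alpha,1}+\dots+s_{\alpha,h}$. The roads $(h,\rho_{\alpha,h},g_{\alpha,h})$ form a path $P_\alpha$. The pair $X_{\alpha,h}=(\rho_{\alpha,h},g_{\alpha,h})$ is uniform on $\mathcal R(u,c,\alpha)\times\Gamma$.

For each $(u,c,\omega)$, create a new origin and destination, joined by connectors to the two ends of every $P_\alpha$. Give this pair the demand vector

$$\frac{d_U\,q^{|\mathcal B|-1}|\Gamma|}{d_V}\,\Pr(\omega)\,\nu_c.$$

Give all connectors a multiple of $\ell$ so small that together they cost at most $\varepsilon N$ in every routing. The construction takes polynomial time.

*There are no other paths.* Let a path from this origin to this destination visit the roads $(h,\rho_h,g_h)$. Its last main road belongs to some $P_\alpha$. Each difference $g_h-g_{h-1}$ lies in $S_{h,\chi(\rho_h)}$. By (b), $g_h=g_{\alpha,h}$ and $\chi(\rho_h)=\chi(\rho_{\alpha,h})$ for all $h$.

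If $\rho_h=\rho_{\alpha,h}$, then $\rho_{h-1}$ and $\rho_{\alpha,h-1}$ are both adjacent to this resource and have the same color, so they are equal. By backward induction the path is $P_\alpha$.

Fix a routing and a type $j$. Let $\phi_{u,c,\alpha}(\omega)$ be the fraction of the type-$j$ demand of $(u,c,\omega)$ sent on $P_\alpha$, so that these fractions sum to $1$ over $\alpha$. The flow of type $j$ on the road $(h,\rho,g)$, with $\rho=(v,y)$, is

$$\frac1{d_V}\sum_{u\sim v}\sum_{c,\alpha}\nu_c^j\,\mathbf 1\{y_{\pi_{uv}(\alpha)}=c\}\ \mathbb E\big[\phi_{u,c,\alpha}\mid X_{\alpha,h}=(\rho,g)\big].\tag{14}$$

*YES case.* Send all demand of $(u,c,\omega)$ along the path indexed by the label of $u$. If $v$ has label $\beta$, then by (14) the road $(h,(v,y),g)$ carries exactly $\nu_{y_\beta}$. Hence $J^*\le(1+\varepsilon)N$.

*NO case.* We show that every routing puts nearly $\bar\nu$ on nearly every main road.

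Fix $(u,c,\alpha)$ and drop these indices. Write $\mathbb E[\phi\mid X_h]=\mathbb E\phi+\psi_h(X_h)$, where $\psi_h$ has mean zero. Given all choices before level $h$, the conditional mean of $\psi_h(X_h)$ is

$$\mathbb E_\rho\,\mathbb E_{s\in S_{h,\chi(\rho)}}\psi_h(\rho,g_{h-1}+s).$$

This is unchanged if we subtract from each $\psi_h(\rho,\cdot)$ its mean, because those means average to zero. By (a) and the triangle inequality, it has $L^2$ norm at most $\|\psi_h\|/H$. Consequently,

$$\big|\mathbb E\,\psi_h(X_h)\psi_{h'}(X_{h'})\big|\le\|\psi_h\|\,\|\psi_{h'}\|/H\qquad(h\ne h').$$

Let $E=\sum_h\|\psi_h\|^2$. Since $0\le\phi\le1$,

$$E=\mathbb E\Big[\phi\sum_h\psi_h(X_h)\Big]\le\Big\|\sum_h\psi_h(X_h)\Big\|\le\sqrt{2E}.$$

So $E\le2$, and the average of $\|\psi_h\|$ over $h$ is at most $\sqrt{2/H}$.

Now replace each conditional expectation in (14) by $\mathbb E\phi_{u,c,\alpha}$. The graph is biregular, and each indicator has probability $1/q$. Hence the mean absolute change over all main roads is at most $\bar\nu^j|\mathcal A|\sqrt{2/H}$. What remains is

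$$\sum_c\nu_c^j\sum_{\beta\in\mathcal B}P_{v,c}(\beta)\mathbf 1\{y_\beta=c\},\qquad P_{v,c}(\beta)=\frac1{d_V}\sum_{u\sim v}\ \sum_{\alpha:\pi_{uv}(\alpha)=\beta}\mathbb E\phi_{u,c,\alpha}.$$

Each $P_{v,c}$ is a probability distribution. For fixed $c$, give $u$ the label $\alpha$ with probability $\mathbb E\phi_{u,c,\alpha}$, and give $v$ its most likely label under $P_{v,c}$. This satisfies an expected fraction $\mathbb E_v\max_\beta P_{v,c}(\beta)$ of the edges, so that quantity is at most $\delta$.

For uniform $y$, the inner sum over $\beta$ has mean $1/q$ and variance at most $\max_\beta P_{v,c}(\beta)/q$. Combining the two errors, the average over main roads satisfies

$$\mathbb E_i\,|f_i^j-\bar\nu^j|\le\bar\nu^j\big(\sqrt{q\delta}+|\mathcal A|\sqrt{2/H}\big).$$

Choose $\delta$, and then $H$, to make this small. By Markov's inequality and continuity of $J_0$, all but a fraction $\varepsilon$ of the main roads cost at least $\gamma-2\varepsilon$. Hence $J^*\ge(1-\varepsilon)(\gamma-2\varepsilon)N$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

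**Arbitrary efficient tolls.** Tolls might appear to escape these bounds by leaving the hard computation to the drivers. The argument of [15] rules this out.

Call a routing a *$\delta$-equilibrium* if the total amount by which users' costs exceed those of their cheapest paths is at most $\delta$. An *efficient scheme* reads the whole instance and, in polynomial time, outputs a rational $\delta>0$ and tolls. The tolls may depend on the flow. They must be computable to polynomial precision in polynomial time, with Lipschitz constant at most $2^{\mathrm{poly}}$. The scheme *guarantees* a factor if every $\delta$-equilibrium costs at most that factor times $J^*$.

**Corollary 1.** *Unless $\mathrm{NP}=\mathrm{coNP}$, no efficient scheme guarantees a factor below $\gamma(k,\sigma)$ on general networks, or below the factor of Theorem 3 on parallel roads.*

*Proof.* Apply such a scheme to an instance produced by the relevant reduction. The instance has polynomially many paths. An equilibrium exists by continuity, and rounding it gives a $\delta/2$-equilibrium of polynomial bit length. That this routing is a $\delta$-equilibrium can be verified in polynomial time.

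In the NO case, its cost is at least the reduction's lower bound. In the YES case, the guarantee keeps the cost of every $\delta$-equilibrium a constant factor below that bound. So NO instances have polynomial-size certificates. ∎

Both schemes of Section III are efficient in this sense. Under (1), convexity shows that a $\delta$-equilibrium minimizes $\Phi$ within $\delta$, so the guarantee is $\gamma+\varepsilon$.

For Lemma 1, let $g'$ be a $\delta$-equilibrium and put $\Lambda=2nmk$. By the pigeonhole principle, there is $\theta\in[\Lambda^{-nm},1]\cdot\|g'-g\|_\infty$ such that no entry of $|g'-g|$ lies in $[\theta/\Lambda,\theta)$. Unless $\theta\le\delta$, the entries of size at least $\theta$ lie in $G(g)$. Repeating the path argument with only these entries gives $(\theta\min_{i,j}a_i^j/2)^\sigma\le n\delta/\theta$. An exponentially small $\delta$ therefore suffices.

## V. NUMERICAL EXAMPLE

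We apply (1) to the network used in [1] to show that marginal cost tolls fail. It has two parallel roads with

$$\ell_1=4.2f_1^1+2f_1^2,\qquad\ell_2=2f_2^1+f_2^2,$$

and demands $\bar f^1=2$, $\bar f^2=3$. The optimal cost is $23$, and marginal cost tolls admit an equilibrium of cost $23.6$.

Here $k=2.1$ and $\lambda=1$. The unique minimizer of $\Phi$ has $f_1^1=0$ and $f_1^2=1+2\sqrt2/3$. Its social cost is $23.01$, and its flows and tolls are as follows.

| Road | $f^1$ | $f^2$ | $\ell$ | $\tau^1$ | $\tau^2$ |
|---|---|---|---|---|---|
| 1 | 0 | 1.943 | 3.886 | 7.376 | 3.886 |
| 2 | 2 | 1.057 | 5.057 | 5.933 | 2.714 |

The next table compares worst cases. The untolled ratio $k^\sigma$ already occurs with unit demands on two roads with latencies $(kf^1+f^2)^\sigma$ and $(f^1+kf^2)^\sigma$.

| $\sigma$ | $k$ | No tolls (at least) | Tolls (1), tight |
|---|---|---|---|
| 1 | 2 | 2 | 1.030 |
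| 1 | 3 | 3 | 1.077 |
| 4 | 2 | 16 | 1.049 |
| 4 | 3 | 81 | 1.126 |

## VI. CONCLUSION

We determined how close efficiently computed tolls can bring multitype traffic to the social optimum. On general networks the threshold is exactly $\gamma(k,\sigma)$, and a local formula attains it. With quartic latencies and threefold asymmetry, this formula loses less than 13% on every network. On parallel roads, fixed tolls built on acyclic routings attain the optimal exponent, which is $2/5$ for affine latencies and meets the general-network exponent at degree two.

Two questions remain for parallel roads. One is to close the logarithmic gap between Theorems 2 and 3. The other is to find the exact threshold for small $k$.
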